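# The Price of Bounded Scores: Size versus Quality in Muller Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neider, Rabinovich, and Zimmermann measure the quality of a strategy in a Muller game by the largest score it allows the opponent. They conjectured that some winning strategy of minimal size always has optimal quality. We refute this conjecture. Although the winner can always bound the opponent's scores by $2$, there are games with $n$ vertices in which every winning strategy of minimal size allows a score of $2^{\Omega(n)}$. For each fixed $\varepsilon\in(0,1)$, there are also games with minimal strategy size $m$ in which every winning strategy of size at most $m^{2-\varepsilon}$ allows a score of $2^{n^{\Omega(1)}}$. On the positive side, we turn any winning strategy of size $m$ into one of size at most $m(1+\log (nm))^n$ that bounds the scores by $6$. For each fixed bound $k\ge 6$ and $n^{\log n}\le m\le 2^n$, we show that the worst-case memory needed to bound the scores by $k$ is $2^{\Theta(n\log\log m)}$.

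## 1 Introduction

In a Muller game, the winner of a play is determined by the set of vertices that it visits infinitely often. Winning such a game requires memory. Two strategies that win the same game may differ both in their size and in how long they let a play linger in a set that favors the opponent. This paper is about the relation between these two measures.

The first measure is classical. In a game with $n$ vertices, $n!$ memory states suffice [8], and Dziembowski, Jurdziński, and Walukiewicz determined the worst-case memory for every Muller condition [3]. The second goes back to McNaughton [11]. The *score* of a set $F$ counts how many times the play has covered $F$ without leaving it. McNaughton showed that the winner can keep the scores of her opponent's sets below a factorial bound, and Fearnley and Zimmermann lowered this bound to $2$ [4].

Neider, Rabinovich, and Zimmermann [13] used the latter result to reduce Muller games to safety games. Their reduction yields an antichain-based memory structure and a permissive strategy. They also arranged the finite-state winning strategies of a game in a hierarchy, according to the largest score that the opponent can reach against them. We call this score the *level* of the strategy. They conjectured that the lowest non-empty level always contains a strategy of minimal size. In that case their safety game would always retain a smallest winning strategy, as the corresponding safety game for parity conditions does [1].

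We show that the conjecture fails by an exponential margin. There are games in which every winning strategy of minimal size has level $2^{\Omega(n)}$ (Theorem 1). Thus, for smallest strategies, McNaughton's factorial bound can be improved by at most a logarithmic factor in the exponent.

Nor does the failure depend on exact minimality. For every $\varepsilon\in(0,1)$, we prove that there are games with minimal strategy size $m\ge 2^{n^{\varepsilon/12}}$ in which every winning strategy satisfies
$$\text{size}\cdot(\text{level}+1)^2\ \ge\ m^{2-\varepsilon}$$
(Theorem 2). In these games, even a polynomial bound on the scores requires almost squaring the memory.

We then ask how much memory a constant level costs in a game that can be won with $m$ states. The construction of [13] gives $(n!)^3$ states, regardless of $m$. We show that $m(1+\log(nm))^n$ states suffice for level $6$ (Theorem 3). We also prove a lower bound (Theorem 4) that matches this up to a constant factor in the exponent, for every fixed level $k\ge6$ and $n^{\log n}\le m\le 2^n$. It implies as well that the antichain-based memory can be exponential in games that are won with $O(n^2)$ states.

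To our knowledge, the conjecture had remained open. Weinert [14] showed how to compute strategies of optimal level. The closest tradeoff result is due to Weinert and Zimmermann [15]: in parity games with costs, positional strategies win, but optimal ones may need exponential memory. There, with costs $0$ and $1$, the smallest strategies still guarantee a linear bound. Fijalkow et al. [5] refuted a conjectured tradeoff between bounds and memory for games with counters. Theorem 2 is similar in spirit to supercritical tradeoffs in circuit complexity [6], where restricting one measure drives another far above its usual worst case. We credit individual proof ideas where we use them.

## 2 Definitions

We write $[t]=\{1,\dots,t\}$, and $\log$ is the binary logarithm. Two sets *meet* if they intersect.

An *arena* $\mathcal A=(V,V_0,V_1,E)$ is a finite directed graph in which every vertex has a successor, together with a partition of $V$ into the vertices of Player 0 (she) and Player 1 (he). A *play* is an infinite path $\rho$. We write $\mathrm{Inf}(\rho)$ for the set of vertices occurring infinitely often in $\rho$, and $\mathrm{Occ}(w)$ for the set of vertices occurring in a word $w$. A *loop* is the vertex set of a closed walk of positive length. A *Muller game* $\mathcal G=(\mathcal A,\mathcal F_0,\mathcal F_1)$ consists of an arena and a partition of its loops. Player $i$ wins $\rho$ if $\mathrm{Inf}(\rho)\in\mathcal F_i$.

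All strategies in this paper are deterministic finite-state strategies for Player 0, in the model of [13]. Such a strategy $\sigma$ is given by a finite set $M$ and functions
$$\mathrm{Init}\colon V\to M,\qquad \mathrm{Upd}\colon M\times V\to M,\qquad \mathrm{Nxt}\colon V_0\times M\to V,$$
where $\mathrm{Nxt}(v,s)$ is a successor of $v$. The memory is initialized at the first vertex and updated whenever a vertex is entered. A play is *consistent* with $\sigma$ if Player 0 always moves according to $\mathrm{Nxt}$. The *size* of $\sigma$ is $|\sigma|=|M|$.

The *winning region* $W_0$ consists of the vertices from which Player 0 can force a win. A strategy is *winning* if she wins every consistent play that starts in $W_0$. We write $\mathrm{mem}(\mathcal G)$ for the least size of a winning strategy.

**Definition 1.** The *score* $\mathrm{Sc}_F(w)$ of a loop $F$ is the largest $k$ such that $w$ has a suffix $x_1\cdots x_k$ with $\mathrm{Occ}(x_i)=F$ for all $i$. The *level* $\mathrm{lev}(\sigma)$ is the supremum of $\mathrm{Sc}_F(w)$ over all $F\in\mathcal F_1$ and all prefixes $w$ of plays that start in $W_0$ and are consistent with $\sigma$.

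A strategy of finite level is winning, since the score of $\mathrm{Inf}(\rho)$ is unbounded along $\rho$. Every Muller game has a strategy of level at most $2$ [4, 13].

We use the following standard fact twice.

**Lemma 1.** *Let $S$ be a finite non-empty set, let $\alpha\ge1$, and let $L\ge1$ subsets of $S$ be given, each with at least $|S|/\alpha$ elements. Then some set of at most $\alpha\ln L+1$ elements meets all of them.*

*Proof.* Draw $c=\lfloor\alpha\ln L\rfloor+1$ elements independently and uniformly. The probability that some subset is missed is at most $Le^{-c/\alpha}<1$. ∎

## 3 Scores in Echo Games

All our lower bounds use one type of game, modeled on the factorial memory example of [3]. Player 1 names letters, and Player 0 has to report, in the limit, a function of the letters he names infinitely often.

**Definition 2.** Let $U$ be a finite non-empty set of *letters*, let $b\ge1$, and let $\varphi\colon2^U\to\{0,\dots,b\}$ be monotone with $\varphi(\emptyset)=0$. The *echo game* $\mathcal G(\varphi)$ has $V_0=U$ and $V_1=\{e_0,\dots,e_b\}$. Its edges lead from $e_0$ to every letter, from every letter to every $e_j$, and from $e_j$ to $e_{j-1}$ for $j\ge1$. Its loops are the sets
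$$\langle Y,j\rangle=Y\cup\{e_0,\dots,e_j\}\qquad\text{with }\emptyset\ne Y\subseteq U,$$
and $\langle Y,j\rangle\in\mathcal F_0$ if and only if $j=\varphi(Y)$.

A play from $e_0$ proceeds in *rounds* $u\,e_j\cdots e_0$, in which Player 1 names the letter $u$ and Player 0 gives the *answer* $j$. She wins if her largest recurring answer is the value of $\varphi$ on the set of recurring letters.

**Lemma 2.** *For each $j\in[b]$, let $\mathcal C_j$ be a family of subsets of $U$, called clauses, such that $\varphi(Y)\ge j$ if and only if $Y$ meets every clause in $\mathcal C_j$. Then Player 0 wins $\mathcal G(\varphi)$ from every vertex with $(b+1)\prod_j|\mathcal C_j|$ memory states. If $b=1$, then $|\mathcal C_1|+1$ states suffice.*

*Proof.* She keeps a pointer into each $\mathcal C_j$ and advances it cyclically by one step whenever the letter just named belongs to the current clause. She answers with the largest $j$ whose pointer has just wrapped around, or with $0$ if there is none. Pointer $j$ wraps around infinitely often if and only if the recurring letters meet all clauses of $\mathcal C_j$, so she wins. The memory holds the pointers and the answer. For $b=1$, the answer $1$ occurs with only one pointer value. ∎

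**Example 1.** Let $U=[t]$ and $b=1$, with clauses $\{1\},\dots,\{t\}$ in this order. If Player 1 repeatedly names $t,t-1,\dots,1$, then the pointer advances only once in each of the first $t-1$ repetitions. Hence the score of $\langle U,0\rangle\in\mathcal F_1$ reaches $t-1$.

A strategy $\sigma$ for an echo game induces a transducer $\mathcal T_\sigma$ with at most $|\sigma|$ states. Its states are the memory states that occur at $e_0$ in consistent plays from $e_0$. For each state and letter it has one transition, which describes one round and carries the answer.

The *letter set* of a walk in $\mathcal T_\sigma$ is the set of letters it uses, and its *peak* is its largest answer. A walk is *over $Y$* if its letter set is contained in $Y$. It is *silent* if all its answers are $0$.

The second part of the next lemma is the only way in which our lower bounds use the level. It says that a strategy of low level evaluates $\varphi$ quickly.

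**Lemma 3.** *Let $\sigma$ be a winning strategy for $\mathcal G(\varphi)$.*

1. *A non-empty closed walk in $\mathcal T_\sigma$ with letter set $Y$ has peak $\varphi(Y)$.*
2. *Let $\mathrm{lev}(\sigma)\le k$ and $j\in[b]$. Consider a walk consisting of $(k+1)^2$ consecutive pieces, all with the same letter set $Y\neq\emptyset$. Suppose that $\varphi(Y)$ and the peaks of all pieces lie in $\{j-1,j\}$. Then $\varphi(Y)=j$ if and only if more than $k$ pieces have peak $j$.*

*Proof.* A walk with letter set $Y$ and peak $i$ corresponds to an infix of a consistent play with occurrence set $\langle Y,i\rangle$. Player 1 can repeat a closed walk forever, which gives the first claim.

For the second, no walk consists of $k+1$ consecutive parts with letter set $Y$ and a common peak different from $\varphi(Y)$. If $\varphi(Y)=j$, then every group of $k+1$ consecutive pieces therefore contains one with peak $j$, and there are $k+1$ disjoint such groups. Conversely, if $k+1$ pieces have peak $j$, then merging neighboring pieces gives $k+1$ consecutive parts with peak $j$. So $\varphi(Y)=j$. ∎

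For $Y\ne\emptyset$, a *$Y$-sink* is a bottom strongly connected component of $\mathcal T_\sigma$ restricted to the letters of $Y$. From every state, some walk over $Y$ leads into a $Y$-sink. Each state of a $Y$-sink lies on a closed walk over $Y$ that uses all $Y$-transitions of the sink. This walk has letter set $Y$, so its peak is $\varphi(Y)$ if $\sigma$ is winning.

In the next two sections, $b=1$ and $\varphi$ is given by a non-empty family $\mathcal C$ of clauses, all of the same cardinality, which is strictly between $0$ and $|U|$. We denote this game by $\mathcal G(\mathcal C)$. Fix a winning strategy $\sigma$. For a state $s$ of $\mathcal T_\sigma$, let $\Lambda(s)$ be the set of letters that occur on silent closed walks through $s$, and let
$$\mathrm{Wait}(s)=\{C\in\mathcal C\mid C\cap\Lambda(s)=\emptyset\}.$$

**Lemma 4.** *The set $\mathrm{Wait}(s)$ is never empty. If $C\in\mathcal C$ and $s$ lies in a $(U\setminus C)$-sink, then $\mathrm{Wait}(s)=\{C\}$. Consequently, $|\mathcal C|\le\mathrm{mem}(\mathcal G(\mathcal C))\le|\mathcal C|+1$.*

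*Proof.* Concatenating silent closed walks through $s$ and applying Lemma 3.1 gives $\varphi(\Lambda(s))=0$. This is the first claim. In a $(U\setminus C)$-sink we have $\Lambda(s)\supseteq U\setminus C$, because $\varphi(U\setminus C)=0$. No other clause is contained in $C$, so the second claim follows. Hence there is a different state for every clause. The upper bound is Lemma 2. ∎

## 4 Strategies of Minimal Size

In this section, we refute the conjecture of [13].

**Theorem 1.** *For every $\ell\ge4$ there is a Muller game $\mathcal G$ with $O(\ell)$ vertices, won by Player 0 from every vertex, in which every winning strategy $\sigma$ with $|\sigma|\le\frac65\,\mathrm{mem}(\mathcal G)$ satisfies*
$$(\mathrm{lev}(\sigma)+1)^2>2^{\ell-4}.$$

The reason is that a small strategy has only one state for many of the clauses. We show that these states are then linearly ordered, much as in Lemma 2, and that Player 1 can lead the play through all of them.

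Let $a=2^{12}$ and $U=[10\ell]\times[a]$. We identify a word in $[a]^{10\ell}$ with its graph, which is a subset of $U$. A word agrees in at least $\ell$ positions with at most $2^{10\ell}a^{9\ell}$ words. Hence we can greedily choose a family $\mathcal C$ of
$$\mu=a^\ell/2^{10\ell}=4^\ell$$
clauses, any two of which share fewer than $\ell$ letters. Let $\mathcal G=\mathcal G(\mathcal C)$, and let $\sigma$ be as in the theorem. By Lemma 4, $|\sigma|\le\frac65(\mu+1)\le\frac54\mu$.

For every clause $C$, fix a state $s_C$ in a $(U\setminus C)$-sink. Call $C$ *clean* if $s_C$ is the only state $s$ with $C\in\mathrm{Wait}(s)$ and $|\mathrm{Wait}(s)|\le2$. There are at most $\mu/4$ states besides the $s_C$, and each prevents at most two clauses from being clean. So at least $\mu/2$ clauses are clean. If $C$ is clean, then the sink containing $s_C$ is a singleton by Lemma 4. Hence every letter outside $C$ labels a silent self-loop at $s_C$.

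Call $Y\subseteq U$ *robust* if it meets $C\setminus(A\cup B)$ for all clauses $A,B,C$ with $C\notin\{A,B\}$. The set $U$ is robust. For a robust $Y$ and distinct clean clauses $A,B,C$, write $B<^Y_AC$ if some walk over $Y\setminus A$ leads from $s_B$ to $s_C$.

**Lemma 5.** *The relation $<^Y_A$ is a linear order on the clean clauses other than $A$. It does not depend on the robust set $Y$.*

*Proof.* We start with two observations on distinct clean clauses $A,B,C$.

(i) *No closed walk that avoids the letters of $A$ visits both $s_B$ and $s_C$.* Such a walk would be silent by Lemma 3.1. Adding the self-loops at $s_B$ and $s_C$ would give $\Lambda(s_B)\supseteq U\setminus(B\cap C)$. Then $\mathrm{Wait}(s_B)$ would be empty.

(ii) *We have $B<^Y_AC$ or $B<^Y_CA$.* Let $Z=Y\setminus(A\cup C)$, and walk over $Z$ from $s_B$ to a state $s$ of a $Z$-sink. Since $\varphi(Z)=0$, we have $\Lambda(s)\supseteq Z$. Robustness gives $\mathrm{Wait}(s)\subseteq\{A,C\}$. Both clauses are clean, so $s=s_C$ or $s=s_A$.

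Now suppose that neither $B<^Y_AC$ nor $C<^Y_AB$ holds. By (ii), we have $B<^Y_CA$ and $C<^Y_BA$. A third application of (ii), starting from $s_A$, gives $A<^Y_CB$ or $A<^Y_BC$. Either alternative contradicts (i).

Thus any two clauses are comparable. The relation is asymmetric by (i), and transitive by concatenation of walks. If two robust sets ordered some pair differently, we would again contradict (i). ∎

*Proof of Theorem 1.* Fix a clean clause $A$. At least $\mu/4$ other clauses are clean, so we can form $\mu/8$ disjoint pairs of neighbors in the order of Lemma 5. Say that $Y$ *splits* the pair $\{B,C\}$ if $Y\cap B\cap C=\emptyset$.

Choose $Y\subseteq U$ uniformly at random. It splits a given pair with probability at least $2^{-\ell}$. Each set in the definition of robustness has at least $8\ell$ letters, so $Y$ fails to be robust with probability at most $\mu^32^{-8\ell}=2^{-2\ell}$. By averaging, some robust $Y$ splits at least
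$$\frac{\mu}{8}\left(2^{-\ell}-2^{-2\ell}\right)\ge2^{\ell-4}$$
pairs.

Suppose that $k=\mathrm{lev}(\sigma)$ satisfies $(k+1)^2\le2^{\ell-4}$. By Lemma 5, a single walk over $Y\setminus A$ visits the states of all pairs in order. Cut it into $(k+1)^2$ pieces, each of which visits both states of a split pair. Every letter of $Y$ labels a silent self-loop at one of these two states.

By inserting self-loops, we can therefore give all pieces the letter set $Y\setminus A$. We can also give all of them the letter set $Y$. The peaks are the same in both cases, so Lemma 3.2 yields $\varphi(Y\setminus A)=\varphi(Y)$. But the first value is $0$, and the second is $1$ by robustness. ∎

Since a strategy of level at most $2$ always exists, we obtain the following.

**Corollary 1.** *There are Muller games in which no winning strategy has both minimal size and minimal level.*

Raising the threshold of the safety game of [13] does not help unless it becomes exponential. If that game tolerates scores up to $k$, then the permissive strategy computed from it subsumes only strategies of level at most $k$. In the games above, it subsumes a winning strategy of minimal size only if $k=2^{\Omega(n)}$.

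## 5 Strategies of Subquadratic Size

The previous proof needs clauses with a unique state, and it says nothing once the memory is doubled. We now allow almost quadratically many states. In exchange, the games are obtained by counting, and the level is exponential only in a power of $n$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. For infinitely many $n$ there is a Muller game $\mathcal G$ with $n$ vertices, won by Player 0 from every vertex, such that $m=\mathrm{mem}(\mathcal G)\ge2^{n^{\varepsilon/12}}$ and every winning strategy $\sigma$ satisfies*
$$|\sigma|\cdot(\mathrm{lev}(\sigma)+1)^2\ge m^{2-\varepsilon}.$$

Applied with $\varepsilon/3$ in place of $\varepsilon$, the theorem gives games in which size at most $m^{2-\varepsilon}$ implies level at least $m^{\varepsilon/3}-1$.

The proof rests on two lemmata. A strategy of low level evaluates $\varphi$ quickly from every state, so almost $m$ states are close to each of its states. On the other hand, for a typical set of letters, every cycle with answer $1$ has length almost $m$. Together, these force almost $m^2$ states.

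We first fix the parameters. Let $\gamma=\varepsilon/6$, let $q$ be a sufficiently large prime, and put
$$d=\lfloor q^\gamma\rfloor,\qquad N=q^d,\qquad\lambda=\log N,\qquad\kappa=8\lambda^4,\qquad r=\lfloor(1-5\gamma)\lambda\rfloor.$$
As $q$ grows, $\lambda=o(q)$, $\kappa=q^{4\gamma+o(1)}$, and $q=N^{o(1)}$. Hence we may assume
$$3\le d\le\lambda,\qquad r+1\le\lambda,\qquad\kappa\le q/2,\qquad8\cdot2^r\kappa^d<N.\tag{1}$$

Let $U=\mathbb F_q^2$. A *curve* is the graph of a polynomial over $\mathbb F_q$ of degree less than $d$. There are $N$ curves, each letter lies on $N/q$ of them, and two curves share fewer than $d$ letters. We fix an order on $U$, and write $\mathrm{list}(Y)$ for the word that enumerates $Y\subseteq U$ in this order.

In this section, a *random set* $Y$ contains each letter independently with probability $1/(8d)$. Call $Y$ *rich* if it meets $C'\setminus C$ for all distinct curves $C,C'$. A random set fails to be rich with probability at most $N^2e^{-(q-d)/(8d)}$, which is less than $1/2$ for large $q$.

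**Lemma 6.** *There is a family $\mathcal C$ of at least $N/2$ curves with the following property. Let $\sigma$ be a strategy for $\mathcal G(\mathcal C)$ of level $k\le N$, and let $Y$ be rich. Then, from every state of $\mathcal T_\sigma$, more than $N/q^3$ states can be reached by walks over $Y$ of length at most $(k+1)^2q^2$.*

*Proof.* Let $B=\lfloor N/q^3\rfloor$. A *description* consists of a transducer with states $[B]$, letters $U$, and answers $0$ and $1$, together with a set $Y\subseteq U$ and a number $k\in\{0,\dots,N\}$. To *test* a curve $C$, start in state $1$ and read $(k+1)^2$ copies of $\mathrm{list}(Y\setminus C)$. The description defines the family of those curves for which at most $k$ copies produce an answer $1$.

There are at most $(2B)^{Bq^2}2^{q^2}(N+1)$ descriptions. The logarithm of this number is at most
$$\frac Nq(\lambda+1)+q^2+\lambda+1,$$
which is less than $N-1$ for large $q$. At least $2^{N-1}$ families contain at least $N/2$ curves. Let $\mathcal C$ be one of them that has no description.

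Suppose that the property fails for $\sigma$, $Y$, and a state $s$. Then the tests of all curves, started in $s$, together visit at most $B$ states. Rename these states so that $s$ becomes $1$, keep the transitions between them, and complete the transducer arbitrarily. Since $Y$ is rich, $Y\setminus C$ meets every curve other than $C$. Thus $\varphi(Y\setminus C)=0$ if and only if $C\in\mathcal C$. By Lemma 3.2, we have found a description of $\mathcal C$, a contradiction. ∎

Fix this family $\mathcal C$. The next proof bisects a walk repeatedly, following Karchmer and Wigderson [9]. After each bisection, it restores a spreading condition on the clauses, as is done in lifting theorems [7].

**Lemma 7.** *Let $\sigma$ be a winning strategy for $\mathcal G(\mathcal C)$ with $|\sigma|\le N^2$, and let $Y$ be a random set. With probability greater than $1/2$, the transducer $\mathcal T_\sigma$ has no closed walk over $Y$ with peak $1$ and length at most $2^r$.*

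*Proof.* Suppose otherwise. Let $H$ be the graph with nodes $(s,f)$, where $s$ is a state and $f\in\{0,1\}$. A transition from $s$ to $s'$ with letter $u$ and answer $j$ gives edges from $(s,f)$ to $(s',\max(f,j))$ with letter $u$. The graph $H$ has at most $2N^2$ nodes. A clause *separates* a node $x$ from a node $y$ if every walk from $x$ to $y$ uses one of its letters.

Let $\theta=\frac12(1-1/\lambda)$. For $i=0,\dots,r$, we construct nodes $x,y$, an event $\mathcal E$, a family $\mathcal D\subseteq\mathcal C$, and a set $A\subseteq U$ with the following properties.

- **(a)** $\Pr[\mathcal E]\ge(4N^2)^{-(i+1)}$. Every $Y\in\mathcal E$ is disjoint from $A$, and there is a walk over $Y$ from $x$ to $y$ of length at most $2^{r-i}$.
- **(b)** Every clause in $\mathcal D$ contains $A$ and separates $x$ from $y$.
- **(c)** $|\mathcal D|\,\kappa^{|A|}\ge\theta^iN/2$.
- **(d)** Every letter outside $A$ lies in at most $|\mathcal D|/\kappa$ clauses of $\mathcal D$.

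For $i=r$ these properties are contradictory. Take $Y\in\mathcal E$ and the walk given by (a). By (c), $\mathcal D$ is non-empty. By (b), the walk therefore consists of exactly one edge, and its letter lies in all clauses of $\mathcal D$. This letter belongs to $Y$ and hence not to $A$, which violates (d).

*The case $i=0$.* Some state $s$ lies on a closed walk of the excluded kind with probability at least $1/(2N^2)$. Let $\mathcal E$ be this event, and put $x=(s,0)$, $y=(s,1)$, $\mathcal D=\mathcal C$, and $A=\emptyset$. Property (b) follows from Lemma 3.1. Property (d) holds because $N/q\le2|\mathcal C|/q\le|\mathcal C|/\kappa$.

*From $i<r$ to $i+1$.* For each $Y\in\mathcal E$, cut its walk into two parts of length at most $2^{r-i-1}$. Let $z$ be the most likely cutting node, and let $\mathcal E'\subseteq\mathcal E$ be the event that the cut is at $z$. Then $\Pr[\mathcal E']\ge\Pr[\mathcal E]/(2N^2)$.

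Call a letter $u$ *heavy* if $\Pr[u\in Y\mid\mathcal E']>1/(2d)$. Let $h$ be the number of heavy letters, and let $\xi$ be the number of heavy letters in $Y$. Jensen's inequality gives
$$e^{h/(2d)}\le\mathbb E\left[e^\xi\mid\mathcal E'\right]\le\frac{\bigl(1+\frac{e-1}{8d}\bigr)^h}{\Pr[\mathcal E']}\le\frac{e^{h/(4d)}}{\Pr[\mathcal E']}.$$
Since $\Pr[\mathcal E']\ge(4N^2)^{-(r+1)}$, it follows that
$$h\le4d(r+1)\ln(4N^2)\le8\lambda^3=\kappa/\lambda.$$

Heavy letters lie outside $A$ by (a). So, by (d), at most a $1/\lambda$ fraction of the clauses in $\mathcal D$ contain a heavy letter. Delete these clauses. Each remaining clause separates $x$ from $z$ or $z$ from $y$. Replace $(x,y)$ by one of these two pairs that is separated by at least half of the remaining clauses, and keep only the clauses that separate it. Now (b) and (c) hold for $i+1$.

To restore (d), we repeat the following operation. If a letter $u\notin A$ lies in more than $|\mathcal D|/\kappa$ clauses of $\mathcal D$, add $u$ to $A$ and keep only the clauses that contain it. This preserves (b) and does not decrease $|\mathcal D|\kappa^{|A|}$. Since $\theta^r\ge2^{-r}/4$, property (c) and (1) give
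$$|\mathcal D|\,\kappa^{|A|}\ge\frac N{8\cdot2^r}>\kappa^d$$
throughout. Hence $|A|$ never reaches $d$, because at that point $\mathcal D$ would contain at most one curve.

So the process stops, with (d) restored, after adding fewer than $d$ letters. None of them is heavy, since each belongs to a remaining clause. Conditioned on $\mathcal E'$, the set $Y$ therefore avoids all of them with probability at least $1/2$. Restricting $\mathcal E'$ to these sets gives (a) for $i+1$. ∎

*Proof of Theorem 2.* The game $\mathcal G(\mathcal C)$ has $n=q^2+2$ vertices. Lemma 4 gives $N/2\le m\le N+1$, so $m\ge2^{n^{\gamma/2}}$ for large $q$.

Let $\sigma$ be a winning strategy of level $k$, and let $T=(k+1)^2$. If $|\sigma|>N^2$ or $k>N$, then $|\sigma|T>N^2\ge m^{2-\varepsilon}$. Otherwise, fix a rich set $Y$ for which the conclusion of Lemma 7 holds.

Let $S$ be the set of states of $\mathcal T_\sigma$. From a state $s$, read $T$ copies of $\mathrm{list}(Y)$. Since $\varphi(Y)=1$, this walk has peak $1$ by Lemma 3.2. Applying Lemma 6 at its end, we obtain a set $D(s)$ of more than $N/q^3$ states. Each of them is reachable from $s$ by a walk over $Y$ with peak $1$ and length at most $2Tq^2$.

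Apply Lemma 1 to the sets $D(s)$, with $\alpha=|S|q^3/N\ge1$. We obtain a set $R\subseteq S$ that meets all of them and satisfies
$$|R|\le\alpha\ln(N^2)+1\le\alpha q\le|\sigma|q^4/N.$$
From each $s\in R$, move to some state in $D(s)\cap R$. These moves contain a cycle of at most $|R|$ moves. It gives a closed walk over $Y$ with peak $1$ and length at most $2T|\sigma|q^6/N$. This length exceeds $2^r$ by the choice of $Y$. Hence, for large $q$,
$$|\sigma|T>\frac{2^rN}{2q^6}\ge\frac{N^{2-5\gamma}}{4q^6}\ge(N+1)^{2-6\gamma}\ge m^{2-\varepsilon}.\qquad∎$$

## 6 The Memory Needed to Bound the Scores

So far, we have fixed the size and asked for the level. We now fix a constant level and ask for the size. We begin with an upper bound that holds in every Muller game.

**Theorem 3.** *If Player 0 has a winning strategy of size $m$ in a Muller game with $n$ vertices, then she has one of level at most $6$ and size at most $m(1+\log(nm))^n$.*

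The new strategy simulates the old one, but skips ahead along paths that use only recently visited vertices. A latest appearance record would store up to $n$ nested sets of such vertices. We store only logarithmically many, by requiring that certain strongly connected components halve in size from one set to the next. A similar halving underlies Lehtinen's register games [10]. Keeping logarithmically many suffixes is also the idea of smooth histograms [2].

Let $\sigma$ be the given strategy, and assume $W_0\ne\emptyset$. Let $P$ be the graph whose nodes are the pairs $(v,s)$ of a vertex and a memory state that occur in consistent plays from $W_0$. Its edges are the moves consistent with $\sigma$. We say that $(v,s)$ lies *over* $v$. Let $N\le nm$ be the number of nodes. Since $\sigma$ is winning, the vertices on any non-empty closed walk of $P$ form a set in $\mathcal F_0$.

For $X\subseteq V$, let $P[X]$ be the subgraph induced by the nodes over $X$. For a node $p$ of $P[X]$, let $K_X(p)$ be its strongly connected component in $P[X]$. The node $p$ is *$X$-stable* if every node over the same vertex that is reachable from $p$ in $P[X]$ lies in $K_X(p)$. A node $p$ *fits $X$ at height $i$* if it belongs to $P[X]$, is $X$-stable, and satisfies $|K_X(p)|\le N/2^i$.

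**Remark 1.** Let $p$ be a node of $P[X]$ over $v$.

1. Some $X$-stable node over $v$ is reachable from $p$ in $P[X]$. Among the reachable nodes over $v$, take one from which the fewest nodes are reachable in $P[X]$.
2. If $p$ fits $X$ at height $i$, then so does every node over $v$ that is reachable from $p$ in $P[X]$. Indeed, such a node lies in $K_X(p)$.

The memory of the new strategy $\sigma'$ consists of a memory state $s$ of $\sigma$ and a stack of non-empty sets $X_1\supseteq\dots\supseteq X_h$. With $v$ the current vertex, we maintain the following invariant: the *current node* $(v,s)$ belongs to $P$ and fits each $X_i$ at height $i$.

Initially, $s=\mathrm{Init}(v)$ and the stack is empty. The moves are given by $\mathrm{Nxt}(v,s)$. When the play enters $v'$, the memory is updated as follows.

1. Let $p'=(v',\mathrm{Upd}(s,v'))$. The *pivot* is the least $i\le h$ such that $p'$ does not fit $X_i$ at height $i$. If there is none, the pivot is $i=h+1$ and we put $X_i=\emptyset$.
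2. The *working set* is $X=X_i\cup\{v'\}$. Jump to an $X$-stable node $p''$ over $v'$ that is reachable from $p'$ in $P[X]$, chosen by some fixed rule. This is the new current node.
3. Keep $X_1,\dots,X_{i-1}$ and discard the rest of the stack. If $p''$ fits $X$ at height $i$, store $X$ at height $i$. Otherwise, we say that there is an *overflow* at height $i$.

In a consistent play from $W_0$, the node $p'$ is a successor in $P$ of the previous current node. Where $p'$ is not a node of $P$, the update is defined arbitrarily.

The invariant is preserved by Remark 1.2, because $X$ is contained in each of $X_1,\dots,X_{i-1}$. It implies $h\le\log N$. A stack is determined by the number of its entries that contain each vertex. Hence $|\sigma'|\le m(1+\log N)^n$, and the following lemma completes the proof of Theorem 3.

**Lemma 8.** *The strategy $\sigma'$ has level at most $6$.*

*Proof.* Suppose that a consistent play from $W_0$ has an infix $x_1\cdots x_7$ with $\mathrm{Occ}(x_j)=F\in\mathcal F_1$ for all $j$. We call the $x_j$ *blocks*. Let $p_t$ be the current node after position $t$.

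When a set $X_i$ on the stack is replaced by $X_i\cup\{v'\}$, we regard the result as the same entry. Thus each entry is exactly the set of vertices seen since its creation. While an entry at height $i$ survives, all pivots are at least $i$, and all working sets are contained in this entry.

*Claim 1. Every working set used in $x_3\cdots x_7$ is a subset of $F$.*

Suppose that the update at position $t$, with pivot $i$, violates this. Then the entry at height $i$ was created before $x_1$. It contains $F$ at the end of $x_1$, so it equals a fixed set $X$ from then until position $t$. All moves and jumps in this period stay in $P[X]$.

The vertex at position $t$ also occurs at a position $t'$ in $x_2$, and $p_{t'}$ fits $X$ at height $i$. The node $p'$ computed at position $t$ is reachable from $p_{t'}$ in $P[X]$. By Remark 1.2, it fits $X$ at height $i$ as well. So $i$ is not the pivot, and Claim 1 is proved.

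By Claim 1, the current nodes during $x_3\cdots x_7$ lie, in order, on one walk in $P[F]$. No closed walk of $P$ has vertex set $F$, so we obtain:

$(\ast)$ If two positions $t<t'$ in $x_3\cdots x_7$ enclose a whole block, then $K_F(p_t)\cap K_F(p_{t'})=\emptyset$.

Let $i$ be the least pivot that occurs in $x_3\cdots x_7$. The entries at heights below $i$ do not change during this period. Every entry at height $i$ during this period is a subset of $F$. Indeed, one that is present at the start remains until the first update with pivot $i$, and is contained in the working set of that update. All later ones are working sets themselves.

*Claim 2. Each block $x_j$ with $j\in\{3,5\}$ contains an overflow at height $i$.*

Otherwise, there is an entry at height $i$ after the first position of $x_j$, and it survives until the last position $t$ of $x_j$. At that point it equals $F$, so $p_t$ is $F$-stable. The vertex at position $t$ occurs again at a position $t'$ in $x_{j+2}$. Stability gives $p_{t'}\in K_F(p_t)$, which contradicts $(\ast)$. This proves Claim 2.

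Now let $t$ in $x_3$ and $t'$ in $x_5$ be positions of overflows at height $i$. At an overflow, the component of the current node for the working set has more than $N/2^i$ nodes. By Claim 1, so do $K_F(p_t)$ and $K_F(p_{t'})$. They are disjoint by $(\ast)$, so together they have more than $N/2^{i-1}$ nodes. For $i=1$, this is impossible.

For $i>1$, let $X=X_{i-1}$. This entry is constant during $x_3\cdots x_7$, so it contains $F$. The node $p_t$ is $X$-stable, and its vertex occurs again in $x_6$. Hence the walk from $p_t$ to that occurrence stays in $K_X(p_t)$, and in particular $p_{t'}\in K_X(p_t)$. So $K_X(p_t)$ contains both $K_F(p_t)$ and $K_F(p_{t'})$. This contradicts the invariant, which gives $|K_X(p_t)|\le N/2^{i-1}$. ∎

We turn to the lower bound. It shows that storing a chain of sets cannot be avoided in general.

**Theorem 4.** *Let $b\ge2$, $k\ge0$, and $T=(k+1)^2$, and let $t$ be a positive integer with $t\ge4T\log(12t)$. There is a Muller game with $(t+1)b+1$ vertices that Player 0 wins from every vertex with $(b+1)(t2^b)^b$ memory states, and in which every strategy of level at most $k$ has size at least $(b!)^{t/(4T)}$.*

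We count nested sinks as in [3]. At each step of the nesting, we apply the rank bound of Mehlhorn and Schmidt [12]: a deterministic two-party protocol for a Boolean matrix has at least as many transcripts as the real rank of that matrix. This holds because the transcripts partition the matrix into constant rectangles.

*Proof.* Let $U=[t]\times[b]$, viewed as $t$ rows of $b$ letters. Let $\varphi(Y)$ be the least number of letters that $Y$ has in any row. Then $\varphi(Y)\ge j$ if and only if $Y$ meets every set of $b-j+1$ letters from a common row. There are at most $t2^b$ such clauses, so Lemma 2 gives the upper bound on the memory in $\mathcal G(\varphi)$.

Let $\sigma$ have level at most $k$. Call a set *$j$-regular* if it has exactly $j$ letters in each row. For $j\in[b]$, let $c_j$ be the least size of a $Y$-sink, taken over all $j$-regular $Y$. Let $\tau=t/(4T)$. Since $c_1\ge1$ and $c_b\le|\sigma|$, it suffices to show that
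$$\alpha:=c_j/c_{j-1}\ge j^\tau\qquad\text{for }2\le j\le b.$$
We may assume $\alpha\le j^t$.

Fix a $j$-regular $Y$ and a $Y$-sink $S$ of size $c_j$. All $Y$-transitions in $S$ have answers at most $j$. For $x\in[j]^t$, let $Z_x$ be obtained from $Y$ by deleting, for every $i$, its $x_i$-th letter in row $i$. This set is $(j-1)$-regular.

For each $x$, the $Z_x$-sinks contained in $S$ are disjoint and have size at least $c_{j-1}$. There is at least one, so $\alpha\ge1$, and there are at most $\alpha$. Altogether there are at most $j^t\alpha\le j^{2t}$ such sinks. By Lemma 1, some $R\subseteq S$ meets all of them and satisfies
$$|R|\le2\alpha t\ln j+1\le3\alpha tj.$$

Now Alice holds $x\in[j]^t$ and Bob holds $y\in[j]^t$. They build a walk from a fixed state of $S$, taking $T$ turns each in alternation. In her turn, Alice does the following.

1. She walks over $Z_x$ into a $Z_x$-sink.
2. She traverses a closed walk with letter set $Z_x$ in that sink.
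3. She walks over $Z_x$ to a state of $R$.
4. She sends this state to Bob, together with one bit that says whether the answer $j$ occurred during her turn.

Bob does the same with $Z_y$.

A turn of Alice and the following turn of Bob form a piece with letter set $Z_x\cup Z_y$. Its peak is at most $j$, because the walk is over $Y$ and stays in $S$. Its peak is at least $j-1$, because of the closed walks. Moreover, $\varphi(Z_x\cup Z_y)$ equals $j$ if $x_i\ne y_i$ for all $i$, and equals $j-1$ otherwise. By Lemma 3.2, the transcript determines which case holds.

The matrix of this problem is the $t$-fold Kronecker power of the $j\times j$ matrix with zeros on the diagonal and ones elsewhere. The latter is invertible for $j\ge2$, so the rank is $j^t$. Hence
$$j^t\le(2|R|)^{2T}\le(6\alpha tj)^{2T},$$
which gives $\alpha\ge j^{2\tau}/(6tj)$. Finally, $\tau\ge\log(12t)$ implies $j^\tau\ge j\cdot2^{\tau-1}\ge6tj$. So $\alpha\ge j^\tau$. ∎

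For $b=2$, we obtain games with $n$ vertices that are won with $O(n^2)$ memory states, but in which every fixed level requires $2^{\Omega(n)}$ states. This applies in particular to the antichain-based strategies of [13], which have level at most $2$, whichever strategy for the safety game is used to construct them.

For larger $m$, Theorems 3 and 4 match. For $k\ge2$, let $\mathrm{price}_k(n,m)$ be the least number of memory states that suffices for level at most $k$ in every Muller game $\mathcal G$ with at most $n$ vertices and $\mathrm{mem}(\mathcal G)\le m$.

**Corollary 2.** *Fix $k\ge6$. For all sufficiently large $n$ and all $m$ with $n^{\log n}\le m\le2^n$,*
$$\mathrm{price}_k(n,m)=2^{\Theta(n\log\log m)},$$
*where the implied constants depend only on $k$.*

*Proof.* The upper bound follows from Theorem 3, since $\log m\le n$ and $n\le m$.

For the lower bound, apply Theorem 4 with
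$$b=\left\lfloor\tfrac12\sqrt{\log m}\right\rfloor\qquad\text{and}\qquad t=\lfloor(n-1)/b\rfloor-1.$$
For large $n$ we have $b\ge2$, $t\ge\sqrt n$, and $tb\ge n/2$. So the hypothesis of the theorem holds, and the game has at most $n$ vertices. Since $\log n\le\sqrt{\log m}$, the logarithm of its minimal strategy size is at most
$$\log(b+1)+b\log n+b^2\le\log(b+1)+\tfrac34\log m\le\log m.$$
Using $b!\ge b^{b/2}$, every strategy of level at most $k$ has size at least $b^{n/(16T)}=2^{\Omega(n\log\log m)}$. ∎

## 7 Conclusion

We have shown that size and quality of strategies conflict in Muller games. All smallest winning strategies may allow exponential scores, and superpolynomial scores may persist until the memory is almost squared. A fixed level of at least $6$ costs $2^{\Theta(n\log\log m)}$ memory states in the worst case, provided that $n^{\log n}\le m\le2^n$.

Three gaps remain. First, the worst-case level of the best strategy of minimal size is at least $2^{\Omega(n)}$, while the known upper bound is $2^{O(n\log n)}$. Second, we do not know whether the exponent $2$ in Theorem 2 can be replaced by an arbitrary constant. Our proof cannot give this, because neither of its two lemmata can be improved beyond roughly $m$. Third, for games that are won with $O(n^2)$ states, our bounds on the price of a fixed level $k\ge6$ are $2^{\Omega(n)}$ and $2^{O(n\log\log n)}$. We have also made no attempt to optimize the constant $6$.
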